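# Why the NodeHopper Converges: A Short Proof via a Single Ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommender systems often have to rank items under constraints within a few milliseconds. The NodeHopper algorithm of Zhernov et al. does this by minimizing a dual objective over *nodes*, which are points determined by ties between item scores. Its convergence theorem says that, for a feasible problem with equality constraints, descent through neighboring nodes ends at a dual optimum. The published proof computes directional derivatives over a set of doubly stochastic matrices and is written out only for disjoint ties. We give a short, self-contained proof that fixes a single ranking and follows the gaps between its consecutive scores. It uses only elementary linear algebra and covers all patterns of ties at once. It also shows that the theorem's non-degeneracy assumption is needed only to supply a starting node, which it does whenever there are more items than constraints.

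## KEYWORDS

constrained ranking, linear programming, finite convergence

## 1 INTRODUCTION

A ranking shown to a user usually has to serve several goals, such as relevance, diversity and fairness. Singh and Joachims [8] express such goals as a linear program (LP) over randomized rankings. When all the metrics share one attention model, the dual objective of this LP can be evaluated by sorting. Zhernov et al. [10] use this to build a fast solver, the NodeHopper, which exchanges one tie between item scores for another until no exchange improves the objective.

The guarantee behind the solver [10, Theorem 3.5] is that, on feasible equality-constrained problems satisfying a non-degeneracy assumption, this local search stops only at a global optimum. The difficulty is that many rankings sort the scores at a node. The proof in [10] handles all of them together. It parametrizes the subdifferential, maximizes over it to obtain the directional derivative, and changes basis so that the derivative splits into one term per tie. This calculation is carried out for disjoint ties and omitted for overlapping ones, where the splitting can fail (Section 4).

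In this paper we show that one ranking is enough. Given a node and any better point, we sort the items by their scores at the node and let the better point break the ties. The gaps between consecutive items in that ranking then lead to a better neighbor.

### 1.1 Contributions

1. We prove the convergence theorem for every pattern of ties, with no case distinction. The proof uses no subdifferentials, Birkhoff decomposition, Farkas lemma or theory of polyhedra.
2. We show that, for feasible equality-constrained problems, convergence from any starting node holds without the non-degeneracy assumption.

### 1.2 Related work

Earlier work falls into three groups.

**Dual methods for constrained ranking:** The algorithm, the definitions and the theorem are due to Zhernov et al. [10], and we know of no other published proof of the theorem. Tkachenko et al. [9] also work with the dual and the rearrangement inequality, but they predict the dual variables at serving time instead of optimizing them.

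**Rank regression:** Up to a linear term, the dual objective has the form of Jaeckel's dispersion function [6]. Osborne [7] treats finite descent methods for such functions. Černý et al. [2, 3] use the fact that the objective is affine wherever one ranking sorts the scores, and that consecutive comparisons describe this region. We use both facts. The closest result is the convergence theorem for the Walk-on-Arrangement method [2]. That method solves auxiliary LPs and is not confined to neighboring nodes. Its analysis uses the Farkas lemma, LP duality and Birkhoff's theorem.

**Linear programming:** Our central step moves a vector until one more inequality becomes tight. This is the classical device for finding extreme points and extreme rays [1, Sections 2.5 and 4.8]. Lexicographic tie-breaking is also standard. Our contribution is to show that these two devices suffice to prove the whole theorem.

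## 2 FORMULATION OF THE PROBLEM

### 2.1 Primal and dual problems

There are $n$ items and $m\ge1$ equality constraints. The data are a primary metric $c\in\mathbb R^n$, a matrix $M\in\mathbb R^{m\times n}$ with columns $M_1,\dots,M_n$, thresholds $\theta\in\mathbb R^m$, and attention scores $a_1\ge\dots\ge a_n$. The ranking problem is

$$\max_P\ c^\top Pa\quad\text{subject to}\quad MPa=\theta,\quad P\text{ doubly stochastic}.\tag{1}$$

For $x\in\mathbb R^m$, the *scores* of the items are $s(x)=c+M^\top x$. Writing $\operatorname{sort}$ for sorting in descending order, the dual problem is

$$\min_{x\in\mathbb R^m}\ L(x)=\operatorname{sort}(s(x))^\top a-\theta^\top x.\tag{2}$$

We need one fact about $L$, a form of the rearrangement inequality [5]. For every $x$ and every doubly stochastic $P$,

$$L(x)\ \ge\ s(x)^\top Pa-\theta^\top x\ =\ c^\top Pa+(MPa-\theta)^\top x.\tag{3}$$

To check it, let $u_k$ be the indicator vector of $\{1,\dots,k\}$. The entries of $Pu_k$ lie in $[0,1]$ and sum to $k$, so $s^\top Pu_k\le\operatorname{sort}(s)^\top u_k$, with equality for $k=n$. Combining these according to $a=a_nu_n+\sum_{k<n}(a_k-a_{k+1})u_k$ gives (3).

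### 2.2 Ties, nodes and neighbors

We restate the definitions of [10].

**Definition 2.1. Tie:** A tie is a pair of items $(i,j)$ with $i<j$. It *holds* at $x$ if $s_i(x)=s_j(x)$. We call $M_i-M_j$ its *normal*.

**Definition 2.2. Irreducible ties:** A set $S$ of ties is irreducible if the vectors $e_i-e_j\in\mathbb R^n$, $(i,j)\in S$, are linearly independent, where $e_i$ is the $i$-th unit vector.

Since $M_i-M_j=M(e_i-e_j)$, ties with independent normals are always irreducible. The non-degeneracy assumption is a converse.

**Assumption 1.** The normals of any $m$ irreducible ties are linearly independent.

**Definition 2.3. Node:** A point is a node if the normals of the ties that hold there span $\mathbb R^m$.

**Definition 2.4. Neighboring node:** A point $\lambda'$ is a neighbor of a node $\lambda$, written $\lambda'\in\mathcal N(\lambda)$, if there are irreducible sets $S,S'$ of $m$ ties each, with $|S\setminus S'|=1$, such that:

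- the ties in $S$ hold at $\lambda$;
- $\lambda'$ is the unique point at which the ties in $S'$ hold (so $\lambda'$ is a node);
- the open segment between $\lambda$ and $\lambda'$ contains no node.

*2.2.1 Comparison to [10].* Two details of the original statement need comment. First, let $\Delta(S)$ have columns $e_i-e_j$, $(i,j)\in S$. The ties in $S$ hold exactly when $(M\Delta(S))^\top\lambda=-\Delta(S)^\top c$. This system is printed in [10] without the transpose on the left and the minus sign, and we read it as the definition of a tie requires. Second, the claim that nodes exist tacitly assumes $n>m$. The normals span at most $n-1$ dimensions, so there are no nodes when $n\le m$.

## 3 CONVERGENCE OF THE NODEHOPPER

### 3.1 The convergence theorem

The following is Theorem 3.5 of [10], with Assumption 1 removed from the convergence claim.

**Theorem 3.1.** *Let (1) be feasible.*

*(a) There are finitely many nodes. If $n>m$ and Assumption 1 holds, there is at least one.*

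*(b) Consider any algorithm that starts at a node $\lambda^0$ and chooses*

$$\lambda^{k+1}\in\{\lambda\in\mathcal N(\lambda^k):L(\lambda)<L(\lambda^k)\}$$

*for as long as this set is nonempty. It stops after finitely many steps, at an optimal solution of (2).*

*Proof.* Given in Section 3.2. $\square$

*3.1.1 Relation to the simplex method.* One could also approach part (b) through a general theorem of linear programming: if an affine function is bounded below on a polyhedron, every non-optimal vertex has a better adjacent vertex (see, for example, the statement in [4, Lemma 9]). That theorem contains the difficulty, because it must cover degenerate vertices. Its usual proofs need either an anti-cycling rule or the theory of extreme rays. One would also still have to choose the polyhedron and match its vertices and edges to Definitions 2.3 and 2.4. The proof below replaces this theory with one dimension count, which also supplies the $m-1$ ties shared by $S$ and $S'$.

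### 3.2 Proof of Theorem 3.1

**Nodes and termination:** Each node is the unique solution of some $m$ ties, so there are finitely many. If $n>m$, the ties $(1,2),\dots,(m,m+1)$ are irreducible, and under Assumption 1 they determine a node. Since $L$ strictly decreases, the algorithm never revisits a node, and so it stops.

It remains to show that if $\lambda$ is a node and $L(\mu)<L(\lambda)$ for some $\mu\in\mathbb R^m$, then $\lambda$ has a better neighbor.

**Fixing one ranking:** Renumber the items in descending order of $s(\lambda)$, breaking ties in descending order of $s(\mu)$. For $1\le i<n$, the $i$-th *gap* is the affine function $s_i(x)-s_{i+1}(x)$. Its gradient is $b_i=M_i-M_{i+1}$. Call $x$ *sorted* if all its gaps are nonnegative. Thus $\lambda$ is sorted.

For $P=I$, inequality (3) is an equality at sorted points. Hence, with $g=Ma-\theta$,

$$L(x)\ge L(\lambda)+g^\top(x-\lambda),\quad\text{with equality if $x$ is sorted.}\tag{4}$$

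At a sorted point, a tie $(i,j)$ holds exactly when gaps $i,\dots,j-1$ vanish, and its normal is $b_i+\dots+b_{j-1}$. Therefore

$$\text{a sorted point is a node}\iff\text{the $b_i$ of its zero gaps span }\mathbb R^m.\tag{5}$$

Let $T$ index the zero gaps at $\lambda$. By (5), the vectors $b_i$, $i\in T$, span $\mathbb R^m$.

**Keeping as many ties as possible:** By (4) and the tie-breaking rule, $d=\mu-\lambda$ satisfies

$$g^\top d<0,\qquad b_i^\top d\ge0\quad\text{for all }i\in T.\tag{6}$$

Among all solutions $d$ of (6), choose one for which $Z=\{i\in T:b_i^\top d=0\}$ is largest. We claim that the vectors $b_i$, $i\in Z$, span the hyperplane $d^\perp$.

If not, they span at most $m-2$ dimensions, so some $v\ne0$ is orthogonal to all of them and to $g$. Some $i\in T$ has $b_i^\top v\neq0$, and we choose the sign of $v$ so that $b_i^\top v<0$. There is then a largest $t\ge0$ for which $d+tv$ satisfies (6). At this $t$, every equality indexed by $Z$ still holds and one more inequality has become tight. This contradicts the choice of $d$.

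**Moving to the next tie:** Follow the ray $\lambda+td$, $t\ge0$. Some gap must decrease along it. Otherwise the whole ray is sorted and $L\to-\infty$ by (4), whereas (3) with a feasible $P$ gives $L\ge c^\top Pa$.

By (6), the decreasing gaps lie outside $T$, so they are positive at $\lambda$. Let gap $q\notin T$ be one that reaches zero first, at $t=\tau>0$, and put $\lambda'=\lambda+\tau d$. The segment from $\lambda$ to $\lambda'$ is sorted, so (4) gives

$$L(\lambda')=L(\lambda)+\tau g^\top d<L(\lambda).$$

**Checking that $\lambda'$ is a neighbor:** Choose $B\subseteq Z$ so that the $b_i$, $i\in B$, form a basis of $d^\perp$, and choose $p\in T$ with $b_p^\top d\ne0$. Since also $b_q^\top d\ne0$, both $B\cup\{p\}$ and $B\cup\{q\}$ index bases of $\mathbb R^m$. The corresponding sets $S$ and $S'$ of ties $(i,i+1)$ are therefore irreducible, differ in exactly one tie, and determine $\lambda$ and $\lambda'$ respectively.

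Finally, each gap is affine and nonnegative on the segment. A gap that vanishes at an interior point thus vanishes throughout, and its $b_i$ lies in $d^\perp$. By (5), no interior point is a node. Hence $\lambda'\in\mathcal N(\lambda)$. $\square$

## 4 AN EXAMPLE WITH OVERLAPPING TIES

This section is not needed for the proof. It illustrates the case omitted in [10]. Assumption 1 does not exclude this case: for $m\ge2$, the node constructed in part (a) already has overlapping ties.

### 4.1 Description of the instance

Take

$$M=\begin{pmatrix}1&0&0&2\\0&1&0&2\end{pmatrix},\quad c=(0,0,0,-3),\quad a=(1,0,0,0),\quad\theta=(\tfrac23,\tfrac23).$$

The problem is feasible: put item 3 first with probability $2/3$, and item 4 first otherwise. No two of the six normals are parallel, so Assumption 1 holds. The dual objective is

$$L(x)=\max(x_1,\,x_2,\,0,\,2x_1+2x_2-3)-\tfrac23(x_1+x_2).$$

Items 1, 2 and 3 are tied at the node $\lambda=0$, which is determined by the ties $(1,3)$ and $(2,3)$. Releasing one of these two ties gives the directions $\pm(1,0)$ and $\pm(0,1)$, and $L$ increases along all four. Yet $\mu=(1,\frac34)$ has $L(\mu)=-\frac16<L(0)$. So the $2m$ directions that certify optimality for disjoint ties do not certify it here.

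### 4.2 Finding the better neighbor

The point $\mu$ selects the ranking $1,2,3,4$. This gives $T=\{1,2\}$, $b_1=(1,-1)$, $b_2=(0,1)$ and $g=(\frac13,-\frac23)$. Moving $\mu-\lambda$ along $v=(-2,-1)$, which is orthogonal to $g$, makes the inequality for $b_1$ tight at $d=(\frac12,\frac12)$. Along $d$, the third gap closes at the neighbor $\lambda'=(\frac34,\frac34)$, where $L(\lambda')=-\frac14$.

## 5 CONCLUSION

For feasible equality-constrained problems, the convergence of the NodeHopper from any node follows from one choice of ranking and one dimension count. The argument does not depend on how ties overlap, and it does not require $M$ to be perturbed into general position. It bounds the number of hops only by the number of nodes. A better bound for a specific rule of choosing neighbors would help explain the speed reported in [10].
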